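# Uniform sums in constant average time by Poisson summation

Claude

*Autonomous unpublished manuscript*

## ABSTRACT.

We give a short proof of Devroye's theorem that, in the real-number model, the sum of $n$ iid uniform random variables can be generated exactly in expected time bounded uniformly in $n$. The proof uses one elementary inequality and Poisson summation, and needs no limit theorem. The generator never computes the exact density of the sum. On average it uses fewer than 8 uniform variates and fewer than 29 evaluations of an elementary function. An optional squeeze step lowers the expected number of these evaluations to $O(1/n)$.

## INTRODUCTION.

Let $S_n$ be the sum of $n$ iid uniform $[-1,1]$ random variables. We want to generate $S_n$ exactly, at an average cost that does not grow with $n$. For uniform $[0,1]$ summands, return $(S_n+n)/2$.

We use the customary model of computation (Devroye, 1986b). Real numbers are stored exactly. A uniform variate, an arithmetic operation, a comparison, and an evaluation of $\exp$, $\log$, a square root, $\sin$, $\cos$ or $\arctan$ each cost one time unit.

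The obstacle to the rejection method is that the explicit formula for the density of $S_n$ has order $n$ terms. Devroye (1988) overcame it as follows. Let $R$ be the number of uniform variates consumed, and let $N$ be $n$ times the number of exact evaluations of the density. His generator has two properties:

**A.** $\sup_n E(R)<\infty$.

**B.** $E(N)\to0$. With an additional tail test, $E(N)=O(\sqrt{\log n}\,/\,n)$.

Its total expected time is uniformly bounded. The proof takes seven lemmas, which supply an explicit error bound for a Gram-Charlier expansion and an exponential bound on the tails of the density. That precision is needed because the probability of an expensive evaluation must be $o(1/n)$.

We avoid the expensive evaluation altogether. We approximate the acceptance probability by Riemann sums whose lengths and error bounds depend neither on $n$ nor on the point being tested. Closeness to the normal law then plays no role, and a single inequality controls the dominating curve, the discretization error and the truncation error.

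The tools are known.

- Deciding acceptance from converging approximations is the series method (Devroye, 1981).
- Its combination with numerical Fourier inversion is due to Devroye (1986a; 1986b, section XIV.3). This is the closest earlier work. The last paragraph of Devroye (1988) suggests it for the present problem, without error bounds or a cost analysis.
- Poisson summation is the standard way to bound the error of such inversions (Davies, 1973; Abate and Whitt, 1992).
- Exponential tilting comes from the saddlepoint method (Daniels, 1954). Gao and Wang (2026), for example, combine a tilt that depends on the sampled point with trapezoidal inversion, in order to simulate to a prescribed tolerance.

What we add is a choice of tilt and an inequality that make every estimate uniform in $n$.

## THE GENERAL STRATEGY.

For $n\le3$ we add up the uniform variates directly, so assume that $n\ge4$. Let $f$ be the continuous density of $S_n/\sqrt n$. It vanishes outside $[-\sqrt n,\sqrt n]$, and for complex $z$,

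$$M(z)=\int e^{zy}f(y)\,dy=\left(\frac{\sinh(z/\sqrt n)}{z/\sqrt n}\right)^{n},\qquad M(0)=1 .$$

We will propose a standard normal variate $X$ and accept it with probability $\alpha(X)$, where

$$\alpha(x)=e^{x^2/2}f(x).$$

To approximate $\alpha(x)$, we look at $\alpha$ through a Gaussian window centered at $x$:

$$h_x(y)=\alpha(x+y)\,e^{-y^2/2}=e^{x^2/2+xy}f(x+y).$$

Then $h_x(0)=\alpha(x)$. The substitution $u=x+y$ shows that the Fourier transform of $h_x$ is

$$H_x(t)=\int e^{ity}h_x(y)\,dy=e^{-x^2/2-itx}\,M(x+it).$$

If the $n$-th power is taken in polar form, one evaluation of $H$ costs a bounded number of real operations, whatever $n$, $x$ and $t$ are.

For $k=1,2,\dots$, we replace the inversion integral $\frac1{2\pi}\int H_x(t)\,dt$ by a Riemann sum with step $2/k$:

$$s_k(x)=\frac1{\pi k}\sum_{|j|\le k2^{k+1}}H_x\!\left(\frac{2j}{k}\right).$$

Since $H_x(-t)=\overline{H_x(t)}$, this sum is real and requires $k2^{k+1}+1$ evaluations of $H$.

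**Lemma 1.** *For all $n\ge4$, all real $x$ and all integers $k\ge1$,*

$$0\le\alpha(x)\le1\qquad\text{and}\qquad|s_k(x)-\alpha(x)|\le8^{-k}.$$

## THE ALGORITHM.

**The test BELOW$(x,v)$, which decides whether $v<\alpha(x)$.**

> $k\leftarrow0$
>
> REPEAT $k\leftarrow k+1$, $s\leftarrow s_k(x)$ UNTIL $|v-s|>8^{-k}$
>
> RETURN $[v<s]$

**Rejection method.**

> REPEAT Generate a standard normal $X$ and an independent uniform $[0,1]$ variate $V$
>
> UNTIL BELOW$(X,V)$
>
> RETURN $X\sqrt n$

**Theorem 1.** *For every $n\ge4$, the algorithm halts with probability one, and its output is distributed as $S_n$. It has $E(R)=3\sqrt{2\pi}<8$ and $N=0$, and the expected number of evaluations of $H$ is less than $29$. In particular, properties A and B hold, and the expected number of all operations in our model is bounded uniformly in $n$.*

**Proof of Theorem 1.** Call the computation of $s_k$ stage $k$. Stage $k+1$ is reached only if $|V-s_k(X)|\le8^{-k}$. Since $V$ is uniform and independent of $X$, this has probability at most $2\cdot8^{-k}$. So the test halts with probability one, and the expected number of evaluations of $H$ in one test is at most

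$$5+\sum_{k\ge2}2\cdot8^{-(k-1)}\left(k2^{k+1}+1\right)=5+\frac{56}9+\frac27<11.51 .$$

When the test halts, $V-s$ and $V-\alpha(X)$ have the same sign, by Lemma 1. Thus $X$ is accepted with conditional probability $\alpha(X)$. For a Borel set $B$,

$$P(X\in B,\ X\text{ is accepted})=\int_B\frac{e^{-x^2/2}}{\sqrt{2\pi}}\,\alpha(x)\,dx=\frac1{\sqrt{2\pi}}\int_Bf(x)\,dx .$$

Hence the accepted $X$ has density $f$, and the number of iterations is geometric with mean $\sqrt{2\pi}$.

With $X=\sqrt{-2\log U_1}\,\cos(2\pi U_2)$, an iteration consumes three uniform variates. By Wald's identity, the expected total number of evaluations of $H$ is at most $11.51\sqrt{2\pi}<29$. The running time is at most a constant times the number of these evaluations. ∎

## PROOF OF LEMMA 1.

**Lemma 2.** *For $n\ge4$ and all real $x,t$, we have $|H_x(t)|\le(1+t^2/16)^{-2}$.*

**Proof of Lemma 2.** Let $w=a+ib$, and put $s=\sin(b/2)$, $c=\cos(b/2)$. Since $4s^2\le b^2$,

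$$(1+b^2/4)\sin^2b=4s^2c^2+b^2s^2c^2\le b^2c^2+b^2s^2=b^2 .$$

Now $|\sinh w|^2=\sinh^2a+\sin^2b$ and $|\sinh a|\le|a|\cosh a$. Therefore

$$(1+b^2/4)\,|\sinh w|^2\le\sinh^2a+b^2(1+\sinh^2a)\le|w|^2\cosh^2a\le|w|^2e^{a^2}.$$

Taking $w=(x+it)/\sqrt n$ gives

$$|H_x(t)|=e^{-x^2/2}\,|M(x+it)|\le\left(1+\frac{t^2}{4n}\right)^{-n/2}.$$

Finally, $(1+t^2/(4n))^{n/4}\ge1+t^2/16$ by Bernoulli's inequality. ∎

**Proof of Lemma 1.** By Fourier inversion and Lemma 2,

$$0\le\alpha(x)=h_x(0)=\frac1{2\pi}\int H_x(t)\,dt\le\frac1{2\pi}\int\frac{dt}{(1+t^2/16)^2}=1 .$$

This is the first claim. As it holds for every $x$, it also gives $0\le h_x(y)\le e^{-y^2/2}$.

The function $h_x$ is continuous and has compact support, so $y\mapsto\sum_{m\in\mathbb Z}h_x(y+m\pi k)$ is continuous and has period $\pi k$. Its Fourier coefficients $H_x(-2j/k)/(\pi k)$ are absolutely summable by Lemma 2. It therefore equals its Fourier series everywhere. At $y=0$ we get Poisson's formula

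$$\alpha(x)+\sum_{m\ne0}h_x(m\pi k)=s_k(x)+\frac1{\pi k}\sum_{|j|>k2^{k+1}}H_x\!\left(\frac{2j}k\right).$$

The sum on the left is nonnegative. Since $e^{\pi^2/2}>100$, it is at most

$$2\sum_{m\ge1}e^{-\pi^2k^2m^2/2}\le2\sum_{m\ge1}100^{-km}=\frac2{100^k-1}<\frac{8^{-k}}2 .$$

Since $|H_x(t)|\le256/t^4$, the last term on the right has modulus at most

$$\frac1\pi\int_{2^{k+2}}^\infty\frac{256}{t^4}\,dt=\frac4{3\pi}\,8^{-k}<\frac{8^{-k}}2 .$$

The second claim follows. ∎

This completes the proof of Theorem 1, and hence of Devroye's theorem.

## AN IMPROVEMENT VIA A SQUEEZE STEP.

Nothing above depends on this section. It serves two further purposes. First, the expected number of iterations in Devroye (1988) is $1+O(1/n)$, while ours is $\sqrt{2\pi}$. Second, one may prefer to count the sums $s_k$ as time spent on the density, and ask that this time also tend to zero. Both are settled by placing Devroye's squeeze step in front of our test.

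In our normalization, his Gram-Charlier approximation is

$$g(x)=p(x)\left(1+\frac{6-9(x^2-1)^2}{20n}\right),\qquad p(x)=\sqrt{\frac3{2\pi}}\,e^{-3x^2/2}.$$

The next bound is his Lemma 1 with a smaller constant: after rescaling to unit variance, it has $\sqrt3$ in place of $3.96\ldots$. We compare Fourier transforms, as he does, but Euler's product for the sine removes most of the computation.

**Lemma 3.** *For $n\ge2$, we have $\sup_x|f(x)-g(x)|\le3/n^2$.*

**Proof of Lemma 3.** Put $u=t/\sqrt n$ and $a=t^4/(180n)$. The transforms of $f$ and of $g=p-p^{(4)}/(180n)$ are $\phi(t)=(\sin u/u)^n$ and $\gamma(t)=e^{-t^2/6}(1-a)$.

For $|u|\le2$, the product $\sin u/u=\prod_{j\ge1}(1-u^2/(\pi j)^2)$ gives

$$-\log\frac{\sin u}u=\sum_{m\ge1}\frac{\zeta(2m)}m\left(\frac u\pi\right)^{2m}=\frac{u^2}6+\frac{u^4}{180}+r,\qquad0\le r\le\frac{u^6/2835}{1-4/\pi^2}\le\frac{u^6}{1600}.$$

Thus $\phi(t)=e^{-t^2/6}e^{-a-nr}$, and $-nr\le e^{-a-nr}-(1-a)\le a^2/2$.

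For $|u|>2$, we use $|\phi(t)|\le|u|^{-n}$ and $|1-a|\le1+a^2/2\le u^4/16+a^2/2$. So for all $t$,

$$|\phi(t)-\gamma(t)|\le\frac{e^{-t^2/6}}{n^2}\left(\frac{t^4}{16}+\frac{t^6}{1600}+\frac{t^8}{64800}\right)+|u|^{-n}\,\mathbf 1_{\{|u|>2\}} .$$

Integrating and dividing by $2\pi$, we obtain

$$n^2\sup_x|f(x)-g(x)|\le\sqrt{\frac3{2\pi}}\left(\frac{27}{16}+\frac{405}{1600}+\frac{8505}{64800}\right)+\frac{n^{5/2}\,2^{1-n}}{\pi(n-1)} .$$

The first term is less than $1.44$. The second is less than $0.91$ at $n=2$, and passing from $n$ to $n+1$ multiplies it by $\frac12(1+1/n)^{3/2}(1-n^{-2})<1$. ∎

By Lemma 3, $f$ is dominated by

$$Q(x)=\left(1+\frac3{10n}\right)p(x)+\frac3{n^2}\,\mathbf 1_{\{|x|\le\sqrt n\}},$$

which is proportional to a mixture of a normal and a uniform density.

**The modified algorithm.**

> REPEAT
>
> > Generate $X$ with density proportional to $Q$, and an independent uniform $[0,1]$ variate $V$. Set $T\leftarrow VQ(X)$.
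> >
> > IF $|X|>\sqrt n$ THEN Accept $\leftarrow$ False
> >
> > ELSE IF $|T-g(X)|>3/n^2$ THEN Accept $\leftarrow[T<g(X)]$
> >
> > ELSE Accept $\leftarrow$ BELOW$(X,Te^{X^2/2})$
>
> UNTIL Accept
>
> RETURN $X\sqrt n$

**Theorem 2.** *For $n\ge4$, the modified algorithm generates $S_n$ exactly, with $N=0$. The expected number of iterations is $1+3/(10n)+6/n^{3/2}$, and the expected total time spent in BELOW is $O(1/n)$.*

**Proof of Theorem 2.** The point $(X,T)$ is uniform under the curve $Q$. Outside the null event $T=f(X)$, Lemmas 1 and 3 show that the iteration halts, and that it accepts if and only if $T<f(X)$. So the output is exact, and the expected number of iterations is $\int Q$.

By Wald's identity, the expected total number of executions of a stage equals the area of the set of points under $Q$ that lead to it. For stage 1, this area is at most $2\sqrt n\cdot6/n^2\le13/n$. To reach stage $k+1$ when $X=x$, the value $T$ must lie both in an interval of length $6/n^2$ and in one of length $2\cdot8^{-k}e^{-x^2/2}$. The smaller length is at most the geometric mean of the two, so the area is at most

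$$\frac{\sqrt{12}}n\,8^{-k/2}\int e^{-x^2/4}\,dx\le\frac{13}n\,8^{-k/2}.$$

The expected number of evaluations of $H$ is therefore at most

$$\frac{13}n\sum_{k\ge1}\left(k2^{k+1}+1\right)8^{-(k-1)/2},$$

and the series converges because $2<\sqrt8$. ∎

Thus, even when all Riemann sums are charged to the density, the rate $\sqrt{\log n}\,/\,n$ in property B improves to $1/n$.

## REFERENCES.

J. Abate and W. Whitt, "The Fourier-series method for inverting transforms of probability distributions," *Queueing Systems*, vol. 10, pp. 5-88, 1992.

H.E. Daniels, "Saddlepoint approximations in statistics," *Annals of Mathematical Statistics*, vol. 25, pp. 631-650, 1954.

R.B. Davies, "Numerical inversion of a characteristic function," *Biometrika*, vol. 60, pp. 415-417, 1973.

L. Devroye, "The series method for random variate generation and its application to the Kolmogorov-Smirnov distribution," *American Journal of Mathematical and Management Sciences*, vol. 1, pp. 359-379, 1981.

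L. Devroye, "An automatic method for generating random variables with a given characteristic function," *SIAM Journal on Applied Mathematics*, vol. 46, pp. 698-719, 1986a.

L. Devroye, *Non-Uniform Random Variate Generation*, Springer-Verlag, New York, 1986b.

L. Devroye, "Generating sums in constant average time," *Proceedings of the 1988 Winter Simulation Conference*, pp. 425-431, 1988.

H. Gao and S. Wang, "Exact simulation of the SABR model: the general case," arXiv:2612.15979, 2026.
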